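\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\diag}{diag}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tp}[1]{\mathbf{#1}}

\title{A short proof of the block-structure theorem for block-symmetric generalized Fiedler pencils with repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Fiedler pencils with repetition (GFPR) are a rich source of structured linearizations of square matrix polynomials, but their definition as products of elementary matrices conceals their block-entries. Bueno, Martin, P\'erez, Song, and Viviano proved that every block-symmetric GFPR is permutationally block-congruent to a pencil in one of four explicit families. They also showed that, under nonsingularity conditions on the matrix assignments and on the extreme coefficients of the polynomial, the resulting pencil has nonsingular wing factors and is a strong linearization. We give a short, self-contained proof of this theorem, for square matrix polynomials of grade at least two over any field. The pencil is factored as $UT(\lambda)U^{\B}$, where $T(\lambda)$ is block-tridiagonal and $U$ is constant. The Successor Infix Property forces certain block-columns of $U$ to be block-columns of the identity, and these determine the permutation. The four families are treated simultaneously.
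\end{abstract}

\noindent\textbf{Key words.} Matrix polynomial, strong linearization, generalized Fiedler pencil with repetition, block-symmetric pencil, Successor Infix Property.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 15A18, 15A22, 15A54.

\section{Introduction}

The eigenvalues of a matrix polynomial
\begin{equation}\label{eq:P}
P(\lambda)=\sum_{i=0}^k A_i\lambda^i,\qquad A_0,\ldots,A_k\in\mathbb{F}^{n\times n},
\end{equation}
are usually computed from a \emph{linearization}, a larger pencil that carries the same spectral information. When $P(\lambda)$ is symmetric or Hermitian, one would like the pencil to be so too, and this leads to the study of block-symmetric linearizations.

Many of these descend from Fiedler's factorization of the companion matrix \cite{Fiedler}. Antoniou and Vologiannidis extended that factorization to matrix polynomials and found a block-symmetric, block-tridiagonal linearization \cite{AV}. They later allowed repeated factors, subject to the Successor Infix Property (SIP) \cite{VA}. Allowing arbitrary matrices in the additional factors gives the \emph{generalized Fiedler pencils with repetition (GFPR)}, whose block-symmetric members are studied in \cite{BDFR,BDF}.

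The block-structure of such products is not apparent from their definition. Up to independent permutations of block-rows and block-columns, it was described for Fiedler pencils in \cite{DLPV} and for GFPR in \cite{BDPSZ}. Independent permutations may destroy block-symmetry. Bueno, Martin, P\'erez, Song, and Viviano \cite[Theorem 6.2]{BMPSV} showed that, for a block-symmetric GFPR, one permutation applied on both sides brings the pencil into one of four explicit families. Their proof, the only one known to us, follows the method of \cite{BDPSZ}. It treats the extreme values of a parameter $h$ by an induction on the pencil, using the column standard form of an index tuple, its heads, and a division of indices into two types. A general GFPR is then split into two extreme ones, which are reassembled in four cases according to parity.

In this paper we prove the whole theorem by working with a constant matrix instead of the pencil. Regrouping the factors in the definition of a block-symmetric GFPR $L(\lambda)$ gives
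\[
L(\lambda)=U\,T(\lambda)\,U^{\B},
\]
where $\B$ denotes block-transposition and $T(\lambda)$ is the generator of the relevant family, written in block-tridiagonal order. Membership in the family, up to a permutation, then follows once certain block-columns of $U$ are known to be distinct block-columns of the identity. This comes from the SIP by an induction of a few lines. Standard forms, heads, types, and the splitting are not needed, and no result from the literature is used in the proof.

Several ingredients have precedents. The four families and the words \emph{body}, \emph{wing}, and \emph{exceptional} are taken from \cite{BMPSV}. The pencil $T(\lambda)$ is the one in \cite{AV}, modified at its corners for some parities. Congruences by products of elementary matrices are used in \cite{BDF} to study Hermitian GFPR. Part (b) of Lemma \ref{lem:SIP} is the known fact behind the block-symmetry of these pencils \cite{BDFR}. Part (a) is a version, for constant matrices, of the link between the SIP and the positions of the wings that is exploited in \cite{BDPSZ,BMPSV}; see also \cite[Lemma 3.5]{DA}, where a single block-column is followed, and the diagrams in \cite{DP}. The strong linearization property was already known \cite[Theorem 4.9]{BDF}, and we reprove it by the customary elimination with Horner shifts, as in \cite{DDM}. Our contribution is the reduction of the block-structure theorem to the factorization above.

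Section \ref{sec:notation} fixes the notation. Sections \ref{sec:families} and \ref{sec:GFPR} define the four families and the block-symmetric GFPR. The theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

\section{Notation and background}\label{sec:notation}

The field $\mathbb{F}$ is arbitrary, and $P(\lambda)$ is as in \eqref{eq:P}, of grade $k\geq2$. It may be singular, and $A_k$ may be zero. We write $a:b$ for the list $a,a+1,\ldots,b$, which is empty if $a>b$.

All blocks are $n\times n$, and $I:=I_n$. The \emph{block-transpose} of $X=[X_{ij}]$ is $X^{\B}:=[X_{ji}]$. A \emph{block-permutation matrix} is the Kronecker product of a permutation matrix with $I$. Although $(XY)^{\B}\neq Y^{\B}X^{\B}$ in general, block-permutation matrices satisfy $\Pi^{\B}=\Pi^{-1}$ and $(\Pi_1X\Pi_2)^{\B}=\Pi_2^{\B}X^{\B}\Pi_1^{\B}$. We say that $X$ and $\Pi^{\B}X\Pi$ are \emph{permutationally block-congruent}.

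The block-rows and block-columns of a $k\times k$ block matrix $X$ receive the \emph{labels} $k-1,\ldots,1,0$, in this order, so that the last one has label $0$. We denote by $X_j$ the block-column with label $j$, and by $e_j$ the corresponding block-column of $I_{kn}$, which we call a \emph{unit block-column}. We say that $X$ \emph{acts on} a set $J$ of labels if it agrees with $I_{kn}$ outside the positions in $J\times J$. Matrices that act on disjoint sets commute. With $R:=[e_0\ \cdots\ e_{k-1}]$, the map $X\mapsto RXR$ replaces each label $j$ by $k-1-j$.

We write $F(\lambda)\sim G(\lambda)$ when two matrix polynomials are unimodularly equivalent, and we set $\rev_kP(\lambda):=\lambda^kP(1/\lambda)$. A pencil $L(\lambda)$ is a \emph{strong linearization} of $P(\lambda)$ if
\[
L(\lambda)\sim I_{(k-1)n}\oplus P(\lambda)\quad\text{and}\quad \rev_1L(\lambda)\sim I_{(k-1)n}\oplus\rev_kP(\lambda).
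\]
In that case the two have the same finite and infinite elementary divisors and the same numbers of left and right minimal indices. Multiplication by nonsingular constant matrices preserves this property. If a square submatrix of $F(\lambda)$ is unimodular, then block elimination with this \emph{pivot} shows that $F(\lambda)$ is unimodularly equivalent to the direct sum of an identity matrix and the Schur complement of the pivot.

\section{The four families of block-symmetric pencils}\label{sec:families}

\subsection{The fundamental block-structures}

For $m\geq0$, consider the following pencils, with $m\times(m+1)$, $1\times(m+1)$, and $1\times(m+1)$ blocks:
\[
K:=\begin{bmatrix}-I&\lambda I\\&\ddots&\ddots\\&&-I&\lambda I\end{bmatrix},\qquad
\alpha:=\begin{bmatrix}\lambda A_k&0&\cdots&0\end{bmatrix},\qquad
\beta:=\begin{bmatrix}0&\cdots&0&A_0\end{bmatrix}.
\]
Let $\Delta_{a,b}:=\diag(\lambda A_{j+1}+A_j)$, where $j=a,a-2,\ldots,b$. For odd $k$, the \emph{skeletons} of \cite[Section 4]{BMPSV} are
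\[
\mathcal{O}_1^P:=\left[\begin{array}{c|c}\Delta_{k-1,0}&K^{\B}\\\hline K&0\end{array}\right],\qquad
\mathcal{O}_2^P:=\left[\begin{array}{ccc|c}-A_k&\alpha&0&0\\ \alpha^{\B}&\Delta_{k-2,1}&\beta^{\B}&K^{\B}\\0&\beta&-\lambda A_0&0\\\hline0&K&0&0\end{array}\right],
\]
with $m=(k-1)/2$ and $m=(k-3)/2$, respectively. For even $k$, they are
\[
\mathcal{E}_1^P:=\left[\begin{array}{cc|c}\Delta_{k-1,1}&\beta^{\B}&K^{\B}\\\beta&-\lambda A_0&0\\\hline K&0&0\end{array}\right],\qquad
\mathcal{E}_2^P:=\left[\begin{array}{cc|c}-A_k&\alpha&0\\\alpha^{\B}&\Delta_{k-2,0}&K^{\B}\\\hline0&K&0\end{array}\right],
\]
with $m=(k-2)/2$.

\begin{definition}\label{def:family}
Let $S=\left[\begin{smallmatrix}H&G^{\B}\\G&0\end{smallmatrix}\right]$ be a skeleton, partitioned along the solid lines. The family $\langle S\rangle$ consists of the pencils
\begin{equation}\label{eq:family}
XSX^{\B}=\begin{bmatrix}H+CG+G^{\B}C^{\B}&G^{\B}B^{\B}\\BG&0\end{bmatrix},\qquad
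X=\begin{bmatrix}I_{(k-m)n}&C\\0&B\end{bmatrix},
\end{equation}
where $B$ and $C$ are arbitrary constant matrices with $m\times m$ and $(k-m)\times m$ blocks. We call $B$ and $B^{\B}$ the \emph{wing factors}. If $m=0$, they are empty and count as nonsingular.
\end{definition}

These are exactly the four families of \cite{BMPSV}. Our $B$ is called $B$, $E$, $D$, and $D$ there, for $\mathcal{O}_1^P$, $\mathcal{O}_2^P$, $\mathcal{E}_1^P$, and $\mathcal{E}_2^P$, respectively, and our $C$ stacks the remaining parameters. Since $G$ has full row rank, the pencil \eqref{eq:family} determines $B$.

\subsection{A common block-tridiagonal form}

Fix $h\in\{0:k-1\}$. A label $j$ is a \emph{body} label if $j\equiv h\pmod 2$. Any other label is a \emph{wing} label if $0<j<k-1$, and is \emph{exceptional} otherwise. Thus $0$ is exceptional exactly when $h$ is odd, and $k-1$ is exceptional exactly when $k-h$ is even.

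\begin{definition}\label{def:T}
We denote by $T=T_h^P(\lambda)$ the $k\times k$ block-symmetric, block-tridiagonal pencil with
\[
\begin{array}{lll}
T_{jj}=\lambda A_{j+1}+A_j&&\text{if $j$ is a body label},\\[2pt]
T_{jj}=0,&T_{j,j+1}=-I,\quad T_{j,j-1}=\lambda I&\text{if $j$ is a wing label},\\[2pt]
T_{00}=-\lambda A_0,&T_{01}=A_0&\text{if $0$ is exceptional},\\[2pt]
T_{k-1,k-1}=-A_k,&T_{k-1,k-2}=\lambda A_k&\text{if $k-1$ is exceptional}.
\end{array}
\]
\end{definition}

Let $\Sigma$ be the block-permutation matrix that lists first the $e_j$ with non-wing labels and then those with wing labels, each group in decreasing order of $j$. Comparing entries, we see that
\begin{equation}\label{eq:S}
\Sigma^{\B}T\Sigma=S_h:=\begin{cases}
\mathcal{O}_1^P&\text{if $k$ is odd and $h$ is even},\\
\mathcal{O}_2^P&\text{if $k$ and $h$ are odd},\\
\mathcal{E}_1^P&\text{if $k$ is even and $h$ is odd},\\
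\mathcal{E}_2^P&\text{if $k$ and $h$ are even},
\end{cases}
\end{equation}
and that $m$ is the number of wing labels. In the first case, $T$ is the generalized Fiedler pencil of \cite{AV}, and \eqref{eq:S} is the observation made in \cite[Theorem 6.1]{BMPSV}.

\section{Block-symmetric generalized Fiedler pencils with repetition}\label{sec:GFPR}

\subsection{Index tuples and elementary matrices}

An \emph{index tuple} $\tp{t}$ is a finite sequence of integers. We write $\rev(\tp{t})$ for the reversed sequence, $a+\tp{t}$ for its translate by $a$, and $(\tp{s},\tp{t})$ for a concatenation.

\begin{definition}[\cite{VA}]
A tuple whose indices are all nonnegative, or all negative, satisfies the \emph{Successor Infix Property (SIP)} if between any two occurrences of an index $i$ there is an occurrence of $i+1$.
\end{definition}

The SIP passes to initial segments and translates. It is also preserved when two adjacent indices differing by at least $2$ are interchanged.

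Let $Z\in\mathbb{F}^{n\times n}$. For $i=1:k-1$, the \emph{elementary matrices} $M_i(Z)$ and $M_{-i}(Z)$ act on $\{i,i-1\}$, where they are given by
\[
\begin{bmatrix}Z&I\\I&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&I\\I&Z\end{bmatrix},
\]
respectively. They have determinant $\pm1$, and $M_i(Z)^{-1}=M_{-i}(-Z)$. In addition, $M_0(Z):=I_{(k-1)n}\oplus Z$ and $M_{-k}(Z):=Z\oplus I_{(k-1)n}$. Observe that
\begin{equation}\label{eq:flip}
RM_{-k+i}(Z)R=M_i(Z),\qquad i=0:k-1.
\end{equation}

A \emph{matrix assignment} for $\tp{t}=(i_1,\ldots,i_r)$ is a list $\Z=(Z_1,\ldots,Z_r)$ of $n\times n$ matrices, and $M_{\tp{t}}(\Z):=M_{i_1}(Z_1)\cdots M_{i_r}(Z_r)$, an empty product being $I_{kn}$. The assignment is \emph{nonsingular} if $Z_\ell$ is nonsingular whenever $i_\ell\in\{0,-k\}$. We put $M_i^P:=M_i(-A_i)$ for $i=0:k-1$, $M_{-i}^P:=M_{-i}(A_i)$ for $i=1:k$, and $M^P_{\tp{t}}:=M^P_{i_1}\cdots M^P_{i_r}$.

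\subsection{Block-symmetric GFPR}

For $d\geq0$, the \emph{admissible tuple} and its \emph{symmetric complement} are
\[
\tp{w}_d:=(d-1,d,\;d-3,d-2,\;\ldots),\qquad \tp{c}_d:=(d-1,d-3,\ldots),
\]
where only the nonnegative entries are retained.

\begin{definition}[\cite{BDF,BMPSV}]\label{def:GFPR}
Let $h\in\{0:k-1\}$ and $g:=k-1-h$. Let $\tp{t}_w$ and $k+\tp{t}_v$ have indices in $\{0:h-1\}$ and $\{0:g-1\}$, respectively, and suppose that
\[
(\tp{t}_w,\tp{w}_h,\tp{c}_h,\rev(\tp{t}_w))\quad\text{and}\quad(\tp{t}_v,-k+\tp{w}_g,-k+\tp{c}_g,\rev(\tp{t}_v))
\]
satisfy the SIP. Given matrix assignments $\Z_w$ and $\Z_v$ for $\tp{t}_w$ and $\tp{t}_v$, set
\begin{align*}
V_+&:=M_{\tp{t}_w}(\Z_w),&V_+'&:=M_{\rev(\tp{t}_w)}(\rev(\Z_w)),\\
V_-&:=M_{\tp{t}_v}(\Z_v),&V_-'&:=M_{\rev(\tp{t}_v)}(\rev(\Z_v)).
\end{align*}
The associated \emph{block-symmetric GFPR} is
\begin{equation}\label{eq:GFPR}
L_P(h,\tp{t}_w,\tp{t}_v,\Z_w,\Z_v):=V_+V_-\bigl(\lambda M^P_{-k+\tp{w}_g}-M^P_{\tp{w}_h}\bigr)M^P_{-k+\tp{c}_g}M^P_{\tp{c}_h}V_+'V_-'.
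\end{equation}
\end{definition}

\section{Block-symmetric GFPR as members of the four families}\label{sec:main}

The next result contains \cite[Theorem 6.2]{BMPSV}. The only addition is the converse in part (a), which the proof gives at no extra cost.

\begin{theorem}\label{thm:main}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial of grade $k\geq2$ over a field, and let $L=L_P(h,\tp{t}_w,\tp{t}_v,\Z_w,\Z_v)$ be a block-symmetric GFPR. There is a block-permutation matrix $\Pi$ such that
\[
\Pi^{\B}L\,\Pi\in\langle S_h\rangle,
\]
where $S_h$ is the skeleton given by \eqref{eq:S}. Moreover, consider the conditions
\begin{itemize}
\item[\rm(i)] the assignments $\Z_w$ and $\Z_v$ are nonsingular;
\item[\rm(ii)] $h$ is even or $A_0$ is nonsingular;
\item[\rm(iii)] $k-h$ is odd or $A_k$ is nonsingular.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[\rm(a)] Each of the wing factors $B$ and $B^{\B}$ of $\Pi^{\B}L\,\Pi$ is nonsingular if and only if {\rm(i)} holds.
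\item[\rm(b)] If {\rm(i)}, {\rm(ii)}, and {\rm(iii)} hold, then $\Pi^{\B}L\,\Pi$ is a strong linearization of $P(\lambda)$.
\end{itemize}
\end{theorem}

\begin{example}\label{ex}
Take $k=6$, $h=3$, $\tp{t}_w=(1)$, $\tp{t}_v=(-6)$, $\Z_w=(Z)$, and $\Z_v=(Y)$. With $\Pi=[e_4\ e_3\ e_2\ e_1\ e_5\ e_0]$, we have
\[
\Pi^{\B}L\,\Pi=\left[\begin{array}{cccc|cc}
\lambda A_6-A_5&\lambda A_5&0&0&-Y&0\\
\lambda A_5&\lambda A_4+A_3&A_2&-Z&\lambda Y&-I\\
0&A_2&A_1-\lambda A_2&A_0+\lambda Z&0&\lambda I\\
0&-Z&A_0+\lambda Z&-\lambda A_0&0&0\\\hline
-Y&\lambda Y&0&0&0&0\\
0&-I&\lambda I&0&0&0
\end{array}\right].
\]
This is the pencil \eqref{eq:family} with $S=\mathcal{E}_1^P$, $B=Y\oplus I$, and $C^{\B}=\left[\begin{smallmatrix}A_5&0&0&0\\0&0&-A_2&Z\end{smallmatrix}\right]$.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{An auxiliary result for index tuples}

Call a label $j$ \emph{free} for a tuple $\tp{u}$ if every occurrence of $j$ in $\tp{u}$ is followed, somewhere later in $\tp{u}$, by $j+1$.

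\begin{lemma}\label{lem:SIP}
Let $\tp{u}$ be a tuple with indices in $\{0:k-1\}$ that satisfies the SIP, and let $U=M_{\tp{u}}(\Z)$ for an arbitrary assignment $\Z$. Then
\begin{itemize}
\item[\rm(a)] the block-columns $U_j$ with $j$ free for $\tp{u}$ are distinct unit block-columns;
\item[\rm(b)] $U^{\B}=M_{\rev(\tp{u})}(\rev(\Z))$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on the length of the tuple, the empty tuple being trivial. Suppose that $(\tp{u},i)$ satisfies the SIP. Then $i$ is free for $\tp{u}$, so $U_i$ is a unit block-column. The block-columns of $\widetilde U:=UM_i(Z)$ are
\[
\widetilde U_i=U_iZ+U_{i-1},\qquad \widetilde U_{i-1}=U_i,\qquad \widetilde U_j=U_j\quad(j\neq i,i-1),
\]
where the label $-1$ is ignored when $i=0$.

Let $j$ be free for $(\tp{u},i)$, so that $j\neq i$. If $j=i-1$, then $\widetilde U_j=U_i$. Otherwise $j$ is free for $\tp{u}$ and $\widetilde U_j=U_j$. Hence these $\widetilde U_j$ are block-columns of $U$ with distinct free labels, which proves (a).

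The product $M_i(Z)U^{\B}$ performs the same operations on the block-rows of $U^{\B}$, except that $Z$ multiplies from the left. The entries of $U_i$ are $0$ and $I$, which commute with $Z$. Therefore $\widetilde U^{\B}=M_i(Z)U^{\B}$, which proves (b).
\end{proof}

\subsection{Auxiliary results for the block-tridiagonal pencil}

\begin{lemma}\label{lem:factor}
The pencil $L$ in \eqref{eq:GFPR} factors as $L=U\,T_h^P\,U^{\B}$, where $U$ is constant and
\begin{itemize}
\item[\rm(a)] the block-columns of $U$ with non-wing labels are distinct unit block-columns;
\item[\rm(b)] up to sign, $\det U$ and $\det U^{\B}$ both equal the product of the determinants of the matrices that $\Z_w$ and $\Z_v$ assign to the indices $0$ and $-k$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: regrouping the factors.} For $d\geq0$, write $\tp{c}_d=(\tp{a}_d,\tp{z}_d)$, where $\tp{a}_d$ consists of the positive indices. Thus $\tp{z}_d=(0)$ if $d$ is odd, and $\tp{z}_d$ is empty otherwise. Let $\tp{b}_d:=(d,d-2,\ldots)$, again retaining only the nonnegative entries. Interchanges of adjacent indices differing by at least $2$ turn $\tp{w}_d$ into $(\tp{a}_d,\tp{z}_d,\tp{b}_d)$, and they preserve both the SIP and the matrix products. Set
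\begin{align*}
W_+&:=M^P_{\tp{a}_h},&E_+&:=M^P_{\tp{z}_h},&N_+&:=M^P_{\tp{b}_h},\\
W_-&:=M^P_{-k+\tp{a}_g},&E_-&:=M^P_{-k+\tp{z}_g},&N_-&:=M^P_{-k+\tp{b}_g}.
\end{align*}
The matrices $V_+,V_+',W_+,E_+$ act on labels $<h$, and $N_+$ acts on labels $\leq h$. The matrices $V_-,V_-',W_-,E_-$ act on labels $>h$, and $N_-$ acts on labels $\geq h$. So any of them with subscript $+$ commutes with any with subscript $-$, except possibly for the pair $N_+,N_-$. Also, the elementary factors of $W_+E_+$ commute with each other, as do those of $W_-E_-$, and $\det W_\pm=\pm1$. Consequently,
\begin{align}
L&=V_+V_-\,(\lambda W_-E_-N_--W_+E_+N_+)\,W_-E_-W_+E_+\,V_+'V_-'\notag\\
&=U\,\bigl[(\lambda E_-N_1-E_+N_0)E_-E_+\bigr]\,U',\label{eq:regroup}
\end{align}
where $U:=(V_+W_+)(V_-W_-)$, $U':=(W_+V_+')(W_-V_-')$, and
\[
N_1:=N_-W_+^{-1}=\prod_{j\text{ body}}M^P_{-j-1},\qquad N_0:=N_+W_-^{-1}=\prod_{j\text{ body}}M^P_j.
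\]

\emph{Step 2: the bracket in \eqref{eq:regroup} is $T_h^P$.} In each of the last two products the factors act on disjoint sets, so the entries can be read off. A body label $j$ contributes
\[
\begin{bmatrix}0&\lambda I&0\\\lambda I&\lambda A_{j+1}+A_j&-I\\0&-I&0\end{bmatrix}
\]
to $\lambda N_1-N_0$ at the labels $j+1,j,j-1$, any label outside $\{0:k-1\}$ being omitted. If $0$ is exceptional, then no factor of $N_1$ involves it, and there is a further entry $\lambda I$ at $(0,0)$. If $k-1$ is exceptional, then no factor of $N_0$ involves it, and there is a further entry $-I$ at $(k-1,k-1)$.

It remains to account for $E_\pm$. We have $E_+=M_0(-A_0)$ if $0$ is exceptional, and $E_+=I_{kn}$ otherwise. In the first case $E_+$ multiplies $N_1$ on one side and $N_0$ on both. It changes the entry $\lambda I$ at $(0,0)$ into $-\lambda A_0$, and the entries $-I$ at $(0,1)$ and $(1,0)$ into $A_0$. Similarly, $E_-=M_{-k}(A_k)$ if $k-1$ is exceptional, and $E_-=I_{kn}$ otherwise. In the first case it changes $-I$ at $(k-1,k-1)$ into $-A_k$, and the two adjacent entries $\lambda I$ into $\lambda A_k$. The result is the pencil of Definition \ref{def:T}.

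\emph{Step 3: the matrix $U$.} Put $\tp{u}:=(\tp{t}_w,\tp{a}_h)$. Since $(\tp{t}_w,\tp{w}_h)$ satisfies the SIP, so does $(\tp{u},\tp{z}_h,\tp{b}_h)$. The non-wing labels $j\leq h$ are precisely the entries of $(\tp{z}_h,\tp{b}_h)$, and no entry $j$ of this tuple is preceded in it by $j+1$. The SIP therefore forces each of them to be free for $\tp{u}$. By Lemma \ref{lem:SIP}, the block-columns of $V_+W_+$ with these labels are distinct unit block-columns, and $(V_+W_+)^{\B}=W_+V_+'$.

By \eqref{eq:flip}, $R(V_-W_-)R$ is a product of elementary matrices with index tuple $(k+\tp{t}_v,\tp{a}_g)$, and $j\mapsto k-1-j$ maps the non-wing labels $j\geq h$ onto the entries of $(\tp{z}_g,\tp{b}_g)$. The same argument thus shows that the block-columns of $V_-W_-$ with non-wing labels $j\geq h$ are distinct unit block-columns, and that $(V_-W_-)^{\B}=W_-V_-'$.

Now $U$ is block-diagonal with respect to the three groups of labels $>h$, $=h$, and $<h$, on which it agrees with $V_-W_-$, $I$, and $V_+W_+$. This gives (a) and $U^{\B}=U'$. Taking determinants in the definitions of $U$ and $U'$ gives (b).
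\end{proof}

\begin{lemma}\label{lem:lin}
Under conditions {\rm(ii)} and {\rm(iii)} of Theorem \ref{thm:main}, the pencil $T=T_h^P$ is a strong linearization of $P(\lambda)$.
\end{lemma}

\begin{proof}
Let $Q_j:=\sum_{i=j}^kA_i\lambda^{i-j}$. For a body label $j$, let $T^{(j)}$ be the principal block submatrix of $T$ with labels $j,\ldots,0$, with its $(j,j)$ entry replaced by $Q_j$. We claim that $T\sim I_{(k-1-j)n}\oplus T^{(j)}$.

If $k-1$ is a body label, then $T=T^{(k-1)}$. Otherwise, the pivot $-A_k$ adds $\lambda^2A_k$ to the $(k-2,k-2)$ entry and leaves $T^{(k-2)}$. For a body label $j\geq2$, the matrix $T^{(j)}$ begins with the unimodular pivot
\[
\begin{bmatrix}Q_j&-I\\-I&0\end{bmatrix},\quad\text{whose inverse is}\quad\begin{bmatrix}0&-I\\-I&-Q_j\end{bmatrix}.
\]
Eliminating it adds $\lambda^2Q_j$ to the $(j-2,j-2)$ entry and leaves $T^{(j-2)}$. This proves the claim. For even $h$ we arrive at $T^{(0)}=P$. For odd $h$ we arrive at $T^{(1)}=\left[\begin{smallmatrix}Q_1&A_0\\A_0&-\lambda A_0\end{smallmatrix}\right]$, in which the lower-left pivot $A_0$ has Schur complement $A_0+\lambda Q_1=P$. Hence $T\sim I_{(k-1)n}\oplus P$.

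Finally, by Definition \ref{def:T}, changing the signs of the wing block-rows and block-columns of $\rev_1T$ and then conjugating by $R$ produces $T_g^{\rev_kP}$, where $g=k-1-h$. Replacing $(P,h)$ by $(\rev_kP,g)$ interchanges (ii) and (iii). The first part of the proof therefore gives $\rev_1T\sim I_{(k-1)n}\oplus\rev_kP$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $U$ from Lemma \ref{lem:factor} and $\Sigma$ from \eqref{eq:S}. The first $k-m$ block-columns of $U\Sigma$ are distinct unit block-columns. Append the other $m$ unit block-columns to them, in any order, to form a block-permutation matrix $\Pi$. Then
\[
X:=\Pi^{\B}U\Sigma=\begin{bmatrix}I_{(k-m)n}&C\\0&B\end{bmatrix}
\]
for some $B$ and $C$, and
\[
\Pi^{\B}L\,\Pi=(\Pi^{\B}U\Sigma)(\Sigma^{\B}T\Sigma)(\Sigma^{\B}U^{\B}\Pi)=XS_hX^{\B}\in\langle S_h\rangle.
\]
Since $\det B=\pm\det U$ and $\det B^{\B}=\pm\det U^{\B}$, part (a) follows from Lemma \ref{lem:factor}(b). Under (i), the matrices $U$ and $U^{\B}$ are nonsingular, so part (b) follows from Lemma \ref{lem:lin}.
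\end{proof}

\begin{remark}
The proof is constructive. In Example \ref{ex},
\[
U=M_1(Z)M_2^PM_{-6}(Y)M_{-5}^P=\begin{bmatrix}0&Y\\I&A_5\end{bmatrix}\oplus I\oplus\begin{bmatrix}-A_2&I&0\\Z&0&I\\I&0&0\end{bmatrix}.
\]
The block-columns with the non-wing labels $5,3,1,0$ are $e_4,e_3,e_2,e_1$, and they give $\Pi$. Those with the wing labels $4,2$ contain the entries of $B$ and $C$.
\end{remark}

\section{Conclusions}

We have obtained the block-structure theorem of \cite{BMPSV} from the factorization $L=UTU^{\B}$, which holds for every block-symmetric GFPR without nonsingularity assumptions. The four families correspond to the four ways in which the two end labels of $T$ can be exceptional or not. The permutation and the parameters $B$ and $C$ are read from the block-columns of $U$. Of the three conditions that guarantee a strong linearization, (i) makes $U$ and $U^{\B}$ nonsingular, while (ii) and (iii) supply the pivots at the two ends of $T$.

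\end{document}
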